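# Neighborhood Selection with Fewer Samples than Neighbors in Locally Constant Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much local constancy of the graph alone, with no constancy imposed on the edge weights, reduces the sample size needed to locate the edges of a Gaussian graphical model. Suppose there are $p$ nodes of degree at most $d$, at most $b$ edges of a known spatial graph leave each neighborhood, and the precision matrix has bounded eigenvalues. We ask to confine each neighborhood to $O(d)$ nodes, while missing edges of $l_2$-weight less than $\varepsilon$. Throughout the range $b\log p\le d$, order $d^{1-1/k}(b\log p)^{1/k}$ observations suffice. Here $k$ is an explicit even integer determined by $\varepsilon$ and the eigenvalue bounds. On the chain, with $b\ge5$ and $p$ polynomially larger than $d$, this order is also necessary for all $\varepsilon$ outside a geometric sequence. The procedure runs in polynomial time, needs no incoherence condition, and works at sample sizes where the edge weights cannot be estimated. Under a minimum edge weight condition it recovers graphs built from large regions exactly, from polynomially fewer observations than the degree.

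## 1. Introduction

Honorio et al. [6] called a Gaussian graphical model *locally constant* when nodes that are close in space tend to be conditionally dependent on the same variables. Ganguly and Polonik [5] built this idea into node-wise regression through a fusion penalty, and argued that it gives the same accuracy with fewer observations. Their argument compares two upper bounds on an error probability, so it leaves the basic question open: how many observations does local constancy save?

We answer this question for the property in its original form, which concerns the presence of edges and not their weights. Each of the $p$ nodes has at most $d$ neighbors, and at most $b$ spatial edges leave each neighborhood. A neighborhood is then described by $O(b\log p)$ bits, but it still carries $d$ free real parameters. One might expect that $d$ observations are needed, since with fewer one cannot regress a node even on its true neighbors.

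This expectation is wrong. Let the eigenvalues of the precision matrix lie in $[1,K]$, and put
$$\rho=\frac{\sqrt K-1}{\sqrt K+1},\qquad E_j=\frac{K-1}{2}\,\rho^{\,j}\qquad(j=0,1,2,\dots).\tag{1.1}$$
Suppose that each neighborhood must be confined to $O(d)$ nodes, and that the missed edges must have $l_2$-weight less than $\varepsilon$. If $E_j<\varepsilon<E_{j-1}$, we show that the minimax sample size is
$$n\;\asymp\;d^{\,1-\frac1{2j}}\,(b\log p)^{\frac1{2j}}.\tag{1.2}$$
The upper bound holds for every connected spatial graph and the lower bound for the chain. Corollary 6.3 gives the precise statement.

Thus the sample size is a weighted geometric mean of the number of parameters per node and the description length of a neighborhood. It is $o(d)$ exactly when $b\log p=o(d)$. The rate is attained in time polynomial in $p$, $d$ and $b$. When the graph consists of large regions, the same procedure finds every edge and no false one.

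Section 2 reviews earlier work. Sections 3 and 4 define the selection problem and the notion of local constancy. Section 5 describes the algorithm and Section 6 states the results. All proofs are in the appendix.

## 2. A Review of Related Work

Neighborhood selection by the lasso is due to Meinshausen and Bühlmann [12]. Its analysis, like that of its fused version [5], assumes that the degree grows more slowly than $n$. Later methods dispense with incoherence and eigenvalue conditions [8, 13], but their guarantees also require $n$ to exceed the degree. For general graphs this is unavoidable. Wang, Wainwright and Ramchandran [19] showed that exact recovery needs order $\kappa^{-2}\log p$ observations when partial correlations can be as small as $\kappa$. At a node of degree $d$, bounded eigenvalues force $\kappa=O(d^{-1/2})$.

Group penalties [7, 9] reduce the cost of searching for the support, but their sample sizes still include the number of non-zero coefficients. Fusion penalties [5, 6] and region models such as that of Soloveychik and Tarokh [16] reduce the number of parameters by tying weights together. We know of no earlier method that recovers the graph from $o(d)$ observations when the weights are free.

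Some scalar features of a dense regression can be learned with fewer observations than coefficients [3, 18]. The closest work is that of Kong and Valiant [10]. They estimate the residual variance of one regression on $d$ given covariates from a sublinear sample, by replacing the inverse covariance matrix with a polynomial. They also prove lower bounds, which fix the saving in the exponent up to a constant factor. We take the idea of polynomial approximation from them. In our problem the covariates must be found among $p\gg d$ nodes, and the number of candidate sets is exponential in $b$. The search algorithm, the dependence on $b\log p$ and the matching lower bound are the new elements.

Several other ideas are borrowed. Screening as a goal goes back to Fan and Lv [4], and depth-first search was used to reduce a graph to a chain in [11]. Tridiagonal matrices built from Chebyshev's extremal problem are the classical hard instances for linear equations [14]. Our lower bound uses the second moment method for spiked matrices, as in [2]. It applies the method repeatedly along a path, in the spirit of information percolation [15].

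## 3. Neighborhood Screening and Selection

We observe $n$ independent copies of $X\sim N(0,\Sigma)$ in $\mathbb R^p$, with precision matrix $\Omega=\Sigma^{-1}$. The neighborhood of node $a$ is
$$\mathrm{ne}_a=\{l\ne a:\Omega_{al}\ne0\}.$$
We write $\|\cdot\|$ for the Euclidean and operator norms, $e_a$ for a coordinate vector, and $P_A$ for the projection onto the coordinates in $A$.

The weight that a set $T$ misses at node $a$ is
$$\mathrm{miss}_a(T)=\Big(\sum_{l\in \mathrm{ne}_a\setminus T}\Omega_{al}^2\Big)^{1/2}.$$
If the eigenvalues of $\Omega$ lie in $[1,K]$, then $\mathrm{miss}_a(\emptyset)\le\|\Omega-\frac{K+1}2I\|\le E_0$. Hence only accuracies $\varepsilon\le E_0$ are of interest.

**Definition 3.1.** Let $T_1,\dots,T_p$ be sets with $\mathrm{miss}_a(T_a)<\varepsilon$ for all $a$. They form an *$(\varepsilon,\Lambda)$-screening* if $|T_a|\le\Lambda d$ for all $a$, where $d$ is the bound on the degree. They form an *$\varepsilon$-selection* if $|T_a|\le|\mathrm{ne}_a|$ for all $a$.

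Neither notion requires a lower bound on the edge weights. If every edge has $|\Omega_{al}|\ge\beta/\sqrt d$, an $\varepsilon$-selection misses fewer than $\varepsilon^2d/\beta^2$ neighbors of each node. Its false positives are no more numerous than its misses, so
$$|T_a\,\triangle\,\mathrm{ne}_a|<2\varepsilon^2d/\beta^2 .\tag{3.1}$$

## 4. A Discussion of Local Constancy

As in [5], a graph $\mathcal G_{\rm local}$ on the same nodes describes the spatial geometry and is known in advance. Its difference matrix $D$ has a row $e_l-e_{l'}$ for each local edge $\{l,l'\}$.

**Definition 4.1.** The model has a *$b$-locally constant graph* if $\|D\mathbf 1_{\mathrm{ne}_a}\|_1\le b$ for all $a$.

The penalty of [5] applies local differences to the regression coefficients of node $a$. Definition 4.1 applies them to the indicator of their support. If the coefficients have few jumps, then so does the indicator. The converse fails, since the weights inside a neighborhood may change sign and size from one node to the next.

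**Lemma 4.2.** *Let $\mathcal G_{\rm local}$ be connected, and number the nodes in the order in which a depth-first search of a spanning tree first visits them. Then every set $A$ with $\|D\mathbf 1_A\|_1\le b$ is a union of at most $b+1$ intervals.*

We use this numbering from now on. For exact recovery we also need the following notion.

**Definition 4.3.** The graph *has regions of size $h$* if the nodes can be partitioned into sets of at least $h$ elements, called regions, with the following property. There is a symmetric relation on the regions such that two distinct nodes are neighbors exactly when their regions are related.

A region may be related to itself. Neither the regions nor the relation are known.

## 5. Computational Method

A classical theorem of Chebyshev [1] states that, for $c>1$, the best uniform approximation of $1/(c-t)$ on $[-1,1]$ by a polynomial of degree at most $j$ has error $(c-\sqrt{c^2-1})^j/(c^2-1)$. Taking $c=(K+1)/(K-1)$ and changing variables gives
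$$\min_{\deg q\le j}\ \max_{1/K\le x\le1}|x^{-1}-q(x)|=E_j .\tag{5.1}$$
Fix $j\ge1$, and let $q(x)=\sum_{i=0}^jq_ix^i$ attain this minimum.

The vector $q(\Sigma)e_a$ is within $E_j$ of $\Omega e_a$. When $n\ll d$, a sample version of it consists mostly of noise. However, the coordinatewise product of two independent sample versions can still show where its mass lies. To keep the noise at the level of $d$ coordinates rather than $p$, we discard most coordinates after each multiplication.

Cut $\{1,\dots,p\}$ into consecutive intervals of length $\lceil d/b\rceil$, called *patches*; the last may be shorter. Split the sample into $2j$ groups of size $m=\lfloor n/(2j)\rfloor$, with sample second moment matrices $S_1,\dots,S_j,S_1',\dots,S_j'$. For an integer constant $R\ge2$, put
$$s_i=5bR^{\,j+1-i}\qquad(1\le i\le j).$$
For each node $a$, proceed as follows.

1. Set $U_0=\{a\}$ and $x_0=x_0'=e_a$.
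2. For $i=1,\dots,j$:
   - compute $y_i=S_ix_{i-1}$ and $y_i'=S_i'x_{i-1}'$;
   - give each patch $A$ the score $\langle P_Ay_i,y_i'\rangle$;
   - choose the $s_i$ patches with the highest scores, or all patches if there are fewer;
   - let $U_i$ be the union of $U_{i-1}$ and the chosen patches, and set $x_i=P_{U_i}y_i$ and $x_i'=P_{U_i}y_i'$.
3. The *screening set* is $\hat U_a=U_j\setminus\{a\}$.
4. Let $w$ be the coordinatewise product of $\sum_{i=1}^jq_ix_i$ and $\sum_{i=1}^jq_ix_i'$. The *selected set* $\hat T_a$ is a set $T\not\ni a$ of least cardinality that is a union of at most $b+1$ intervals and satisfies
$$\sum_{l\notin T\cup\{a\}}w_l\le\varepsilon^2/4.\tag{5.2}$$
If no such set has at most $d$ elements, put $\hat T_a=\emptyset$.

The budgets $s_i$ decrease with $i$. This ensures that the patches admitted at later steps, taken together, carried little mass at the earlier ones.

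Step 2 takes $O(np)$ operations per node. Step 4 is a dynamic program over the position, the number of intervals used and the number of nodes used, and takes $O(pbd)$ operations. The total cost is $O(p^2(n+bd))$.

## 6. Theoretical Properties

### 6.1. Assumptions

The constant $K>1$ is fixed. The positive integers $p,d,b$ may grow.

**[A1] Sparsity.** Every node has at most $d$ neighbors.

**[A2] Local constancy.** $\mathcal G_{\rm local}$ is connected, the model has a $b$-locally constant graph, and $1\le b\le b\log p\le d$.

**[A3] Eigenvalues.** $I\preceq\Omega\preceq KI$.

Two further assumptions, with constants $\beta,\delta>0$, are used only in Section 6.3.

**[A4] Edge weights.** Every edge has $|\Omega_{al}|\ge\beta/\sqrt d$.

**[A5] Regions.** The graph has regions of size $\delta d\ge20$.

By [A3], the order $d^{-1/2}$ in [A4] is the largest possible for a graph with a node of degree $d$.

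### 6.2. The sample size for screening and selection

**Theorem 6.1.** *Assume [A1]–[A3], and let $j\ge1$ and $\varepsilon>E_j$. There are constants $R$, $\Lambda_0$ and $C$, depending only on $(K,j,\varepsilon)$, such that if*
$$n\ge C\,d^{\,1-\frac1{2j}}(b\log p)^{\frac1{2j}},\tag{6.1}$$
*then the following hold with probability at least $1-1/p$.*

*(a) The sets $\hat U_a$ form an $(\varepsilon,\Lambda_0)$-screening.*

*(b) If $\varepsilon>2E_j$, the sets $\hat T_a$ form an $\varepsilon$-selection.*

The next theorem shows that no procedure does better, whatever its running time.

**Theorem 6.2.** *Let $j\ge1$, $0<\varepsilon<E_{j-1}$ and $\Lambda\ge1$. There are constants $c,C>0$, depending only on $(K,j,\varepsilon,\Lambda)$, with the following property. Let $\mathcal G_{\rm local}$ be the chain, and let $b\ge5$, $b\log p\le d$ and $p\ge Cd$. If*
$$n\le c\,d^{\,1-\frac1{2j}}\big(b\log(p/d)\big)^{\frac1{2j}},$$
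*then for every procedure there is a model satisfying [A1]–[A3] under which it returns an $(\varepsilon,\Lambda)$-screening with probability less than $1/2$.*

An $\varepsilon$-selection is an $(\varepsilon,1)$-screening, so the bound applies to selection too. The two theorems together give our main result.

**Corollary 6.3.** *Fix $\gamma>0$ and $\varepsilon\in(0,E_0)\setminus\{E_1,E_2,\dots\}$. Put*
$$j=\left\lceil\frac{\log\big((K-1)/(2\varepsilon)\big)}{\log(1/\rho)}\right\rceil ,$$
*and fix $\Lambda\ge\Lambda_0$. Let $\mathcal G_{\rm local}$ be the chain, let $d$ be large, and let $p\ge d^{1+\gamma}$ and $5\le b\le d/\log p$. Let $n^*$ be the least sample size at which some procedure returns an $(\varepsilon,\Lambda)$-screening with probability at least $1/2$ under every model satisfying [A1]–[A3]. Then, with constants that do not depend on $p$, $d$ or $b$,*
$$n^*\asymp d^{\,1-\frac1{2j}}(b\log p)^{\frac1{2j}}.$$

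For selection, the theorems determine the best accuracy within a factor of two. It lies between $E_j$ and $2E_j$ when $n$ is above the threshold of Theorem 6.1 for $j$ and below that of Theorem 6.2 for $j+1$. Note also that $j\to\infty$ as $K\to\infty$. An eigenvalue bound is therefore needed to save a fixed power of $d$.

These results cannot be obtained by first estimating the coefficients.

**Proposition 6.4.** *Let $\mathcal G_{\rm local}$ be the chain, with $p>d$ and $3\le b\le d/\log p$. There is a prior on models satisfying [A1]–[A3], all with the same graph, and a node $a$ with the following property. If $u$ is the off-diagonal part of $\Omega e_a$ scaled to unit length, then every estimator $\hat u$ with $\|\hat u\|\le1$ has $\mathbb E\langle\hat u,u\rangle\le\sqrt{Kn/d}$.*

### 6.3. Exact recovery of the graph

Compute the sets $\hat T_a$ with $\varepsilon=\beta\sqrt{\delta/10}$. For each node $l$, let
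$$\hat C_l=\{l':|\hat T_l\,\triangle\,\hat T_{l'}|<\delta d/2\}.$$
Declare $l\neq a$ a neighbor of $a$ when $\hat T_a$ contains more than half of $\hat C_l$. This also takes polynomial time.

**Theorem 6.5.** *Assume [A1]–[A5], and let $j\ge1$ satisfy $\beta\sqrt{\delta/10}>2E_j$. If (6.1) holds with a constant $C=C(K,j,\beta,\delta)$, then the estimated graph equals the true graph with probability at least $1-1/p$.*

Such a $j$ exists for all $K$, $\beta$ and $\delta$. For bounded $b$, the sample size thus falls from the order $d\log p$ required without local constancy [19] to $d^{1-1/(2j)}(\log p)^{1/(2j)}$.

Under [A5], many nodes share each neighborhood, and one might hope to do far better by pooling them. The last theorem shows that pooling can reduce the required edge weight by at most a constant factor when $b$ is bounded.

**Theorem 6.6.** *There is a constant $c_K>0$ with the following property. Let $\mathcal G_{\rm local}$ be the chain, and let $j\ge1$, $\beta\le c_K\rho^{\,j}$, $\delta\le1/8$, $\delta d\ge 20$ and $4\le b\le d/\log p$. Suppose that*
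$$p\ge Cd,\qquad n\le c\,d^{\,1-\frac1{2j}}\big(\log(p/d)\big)^{\frac1{2j}},$$
*where $c,C>0$ depend only on $(K,j)$. Then for every procedure there is a model satisfying [A1]–[A5] under which it recovers the graph with probability less than $1/2$.*

## 7. Discussion and Future Work

Local constancy of the graph makes it possible to locate the edges long before their weights can be estimated, and (1.2) gives the exact order of the saving. The constants in Theorem 6.1 grow quickly with $j$, and we make no claim about performance at moderate dimensions.

Several questions remain. The factor of two between the thresholds for selection has not been closed. For exact recovery, the bounds match only for bounded $b$, and they determine $j$ only up to an additive constant depending on $K$ and $\delta$. The lower bounds are proved for the chain, and lattices may allow a better dependence on $b$. Finally, one can ask, as in [5], what happens when the local graph must itself be learned.

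## Appendix

## 8. Proofs of Theoretical Results

### 8.1. Upper bounds

**Proof of Lemma 4.2.** The depth-first walk traverses each tree edge twice, so $\mathbf 1_A$ changes value at most $2b$ times along it. The sequence $1,\dots,p$ is a subsequence of the walk. Hence $\mathbf 1_A$ changes value at most $2b$ times along this sequence too. ∎

**Lemma 8.1.** *Let $S_1,\dots,S_k$ be independent sample second moment matrices, each from $m$ draws of $N(0,\Sigma)$ in $\mathbb R^N$, where $\|\Sigma\|\le1$. Fix orthogonal projections $P_1,\dots,P_{k-1}$ and a unit vector $e$. For $1\le t\le m$, with probability at least $1-4k\exp(-t)$,*
$$\big|e^\top S_1P_1S_2\cdots P_{k-1}S_ke-e^\top\Sigma P_1\Sigma\cdots P_{k-1}\Sigma e\big|\le C_k\Big(1+\frac Nm\Big)^{\frac{k-1}2}\sqrt{\frac tm}.$$

*Proof.* For fixed vectors $u$ and $z$, each of the bounds
$$|u^\top(S_i-\Sigma)z|\le C\sqrt{t/m}\,\|u\|\|z\|,\qquad\|S_iz\|\le C\sqrt{1+N/m}\,\|z\|$$
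fails with probability at most $2\exp(-t)$. The first is Bernstein's inequality. For the second, write $S_i=m^{-1}\Sigma^{1/2}G^\top G\Sigma^{1/2}$, where $G$ is a standard Gaussian $m\times N$ matrix. For a unit vector $v$, rotation invariance shows that $\|G^\top Gv\|^2$ has the law of $Z(Z+Z')$, with independent $Z\sim\chi^2_m$ and $Z'\sim\chi^2_{N-1}$. Each of the bounds $Z\le5m$ and $Z'\le2N+3m$ fails with probability at most $\exp(-t)$.

Put $z_k=e$ and $z_i=P_iS_{i+1}z_{i+1}$, so that $z_i$ is independent of $S_i$. The difference in the lemma telescopes to
$$\sum_{i=1}^k e^\top\Sigma P_1\cdots\Sigma P_{i-1}(S_i-\Sigma)z_i .$$
Apply both bounds to each $S_i$, conditionally on $z_i$. The second gives $\|z_i\|\le(C\sqrt{1+N/m})^{k-i}$, and the first then bounds each term. ∎

**Proof of Theorem 6.1.** Let $\eta\in(0,1)$ and $R$ be constants, to be chosen at the end.

*Step 1: a uniform event.* Put $s=\sum_is_i$, so that $s\le10bR^j$. Any $s$ patches contain at most $\Lambda_0d$ nodes, where $\Lambda_0=20R^j$. Let $\mathcal A$ be the family of sets that are unions of at most $s+b+3$ intervals and have at most $\Lambda_0d+1$ elements. Then $\log|\mathcal A|=O(b\log p)$, and every $U_i$ belongs to $\mathcal A$.

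Consider all products
$$e_a^\top S_1P_{A_1}S_2\cdots S_i\,P_{A_i}\,S'_{i'}\cdots S_2'P_{A_{i+i'-1}}S_1'e_a ,$$
where $1\le i,i'\le j$, the node $a$ is arbitrary, and $A_1,\dots,A_{i+i'-1}\in\mathcal A$. There are $\exp(O(b\log p))$ of them, and each involves only $N=O(d)$ coordinates.

Apply Lemma 8.1 with $t$ a large multiple of $b\log p$. Since $b\log p\le d$, a large constant in (6.1) makes both $t/m$ and $N^{2j-1}t/m^{2j}$ as small as we wish. So, with probability at least $1-1/p$, every product is within $\eta$ of the value obtained by replacing the sample matrices with $\Sigma$. We work on this event.

Fix $a$. Using the sets $U_i$ chosen by the algorithm, define
$$\xi_0=e_a,\qquad\zeta_i=\Sigma\xi_{i-1},\qquad\xi_i=P_{U_i}\zeta_i .$$
These vectors have norm at most one. Because the event is uniform over the sets, it gives
$$|\langle P_Ay_i,y'_{i'}\rangle-\langle P_A\zeta_i,\zeta_{i'}\rangle|\le\eta\qquad(A\in\mathcal A,\ 1\le i,i'\le j).\tag{8.1}$$

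*Step 2: little relevant mass is discarded.* Let $V=U_j\cup\mathrm{ne}_a$. We claim that
$$\|P_{V\setminus U_i}\zeta_i\|^2\le\Delta^2:=4/R+\eta\qquad(1\le i\le j).\tag{8.2}$$
This is trivial if all patches are chosen at step $i$. Otherwise, by (8.1), the $s_i$ chosen patches have total score at most $2$. Every other patch therefore has score at most $2/s_i$.

By Lemma 4.2, $\mathrm{ne}_a$ meets at most $b+2(b+1)\le5b$ patches. Each node of $V\setminus U_i$ lies in a patch that is not chosen at step $i$, and that either meets $\mathrm{ne}_a$ or is chosen later. The number of such patches is at most
$$5b+s_{i+1}+\dots+s_j\le2s_i/R .$$
Their union belongs to $\mathcal A$ and has total score at most $4/R$. Now (8.1) gives (8.2).

*Step 3: comparison with $\Omega e_a$.* Let $\Sigma_V=P_V\Sigma P_V$, acting on $\mathbb R^V$. Its eigenvalues lie in $[1/K,1]$. The vector $\Omega e_a$ is supported on $V$, so $\Sigma_V\Omega e_a=e_a$. By (5.1),
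$$\|q(\Sigma_V)e_a-\Omega e_a\|\le E_j .$$
Moreover $\Sigma_V\xi_{i-1}=\xi_i+P_{V\setminus U_i}\zeta_i$. By (8.2) and induction, $\|\Sigma_V^ie_a-\xi_i\|\le i\Delta$. Hence $\xi=\sum_{i=0}^jq_i\xi_i$ satisfies
$$\|\xi-\Omega e_a\|\le E':=E_j+\Delta\sum_ii|q_i|.\tag{8.3}$$
Since $\xi$ vanishes outside $U_j$, we get $\mathrm{miss}_a(\hat U_a)\le E'$. For $R$ large and $\eta$ small, $E'<\varepsilon$. This proves (a).

*Step 4: selection.* Let $T$ be a union of at most $b+1$ intervals, and let $A$ be the complement of $T\cup\{a\}$. Then
$$\sum_{l\in A}w_l=\sum_{i,i'=1}^jq_iq_{i'}\langle P_{A\cap U_{\min(i,i')}}y_i,y_{i'}'\rangle .$$
The sets $A\cap U_i$ belong to $\mathcal A$, and $P_A\xi_0=0$. By (8.1), this sum is within $\eta'=\eta(\sum_i|q_i|)^2$ of $\|P_A\xi\|^2$.

When $\varepsilon>2E_j$, we can choose $R$ and $\eta$ so that
$$E'^2+\eta'\le\varepsilon^2/4,\qquad E'+\sqrt{\varepsilon^2/4+\eta'}<\varepsilon .$$
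For $T=\mathrm{ne}_a$, (8.3) gives $\|P_A\xi\|\le E'$, so (5.2) holds. Therefore $|\hat T_a|\le|\mathrm{ne}_a|$. For $T=\hat T_a$, (5.2) and (8.3) give
$$\mathrm{miss}_a(\hat T_a)=\|P_A\Omega e_a\|\le E'+\|P_A\xi\|\le E'+\sqrt{\varepsilon^2/4+\eta'}<\varepsilon .$$
This proves (b). ∎

**Proof of Theorem 6.5.** Let $N_a$ be the union of the regions related to the region of $a$, so that $\mathrm{ne}_a=N_a\setminus\{a\}$. By Theorem 6.1(b) and (3.1), with probability at least $1-1/p$,
$$|\hat T_a\triangle N_a|<\delta d/5+1\le\delta d/4\qquad\text{for all }a.$$
Two sets $N_l$ and $N_{l'}$ are either equal or differ in at least $\delta d$ nodes. Therefore $\hat C_l=\{l':N_{l'}=N_l\}$. This set contains the region of $l$, so it has at least $\delta d$ elements.

We have $l'\in N_a$ if and only if $a\in N_{l'}$. Hence $\hat C_l$ is contained in $N_a$ when $l\in N_a$, and is disjoint from $N_a$ otherwise. The set $\hat T_a$ contains more than three quarters of $\hat C_l$ in the first case, and less than one quarter in the second. ∎

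### 8.2. Lower bounds

The main tool is the following lemma. It shows that information decays geometrically along a path of noisy rank-one matrices.

**Lemma 8.2.** *Let $v_0,\dots,v_r$ be independent, with $v_i$ uniform on the unit sphere of $\mathbb R^{N_i}$ or on $\{\pm N_i^{-1/2}\}^{N_i}$. For $1\le i\le r$, let*
$$Y_i=\gamma_iv_{i-1}v_i^\top+W_i ,$$
*where the $\gamma_i$ are constants and the $W_i$ are independent standard Gaussian matrices. Let $\mathsf P$ be the law of $(v_0,Y_1,\dots,Y_r)$, and let $\mathsf Q$ be its law when $\gamma_r$ is replaced by $0$. If $32\gamma_i^4\le\lambda N_{i-1}N_i$ for all $i$, where $\lambda\le1$, then*
$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le1+\lambda^rN_0 .$$

*Proof.* Let $\mathcal R_i=(v_0,Y_1,\dots,Y_i)$. Let $\omega_i$ be the inner product of two conditionally independent draws from the posterior of $v_i$ given $\mathcal R_i$, and put
$$\Phi_i=\log\mathbb E\exp(N_i\omega_i^2/16).$$
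Since $v_0$ is observed, $\Phi_0=N_0/16$.

Fix $i\ge1$. Let $\omega$ be the inner product of two independent draws from the *prior* of $v_i$, independent of $\omega_{i-1}$. For both priors, $\mathbb Ee^{t\omega}\le e^{t^2/(2N_i)}$. Taking $t=g\sqrt{N_i/2}$ and averaging over $g\sim N(0,1)$ gives $\mathbb Ee^{N_i\omega^2/4}\le\sqrt2$.

Condition on $\mathcal R_{i-1}$. The conditional law $\pi$ of $z=(v_{i-1},v_i)$ is the product of the posterior of $v_{i-1}$ and the prior of $v_i$. Let $L_z$ be the likelihood ratio of $Y_i$ given $z$ against pure noise, and let $Z=\int L_z\,d\pi(z)$. Writing $\mathbb E_0$ for expectation under pure noise, we have
$$\mathbb E_0L_zL_{z'}=\exp\big(\gamma_i^2\langle v_{i-1},v_{i-1}'\rangle\langle v_i,v_i'\rangle\big).\tag{8.4}$$

The matrix $Y_i$ has density $Z$ against pure noise, and the posterior of $z$ is $L_z\,d\pi/Z$. So the mean of a function $h(z,z')\ge0$ of two posterior draws is
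$$\mathbb E_0\Big[\frac1Z\iint hL_zL_{z'}\,d\pi\,d\pi\Big]\le\mathbb E_0\Big(\iint h^2L_zL_{z'}\,d\pi\,d\pi\Big)^{1/2}\le\Big(\iint h^2\,\mathbb E_0L_zL_{z'}\,d\pi\,d\pi\Big)^{1/2}.$$
The first inequality is Cauchy–Schwarz, using $\iint L_zL_{z'}\,d\pi\,d\pi=Z^2$. The second is Jensen's inequality.

Take $h=\exp(N_i\langle v_i,v_i'\rangle^2/16)$, and average over $\mathcal R_{i-1}$ using Jensen's inequality again. This gives
$$e^{2\Phi_i}\le\mathbb E\exp\big(N_i\omega^2/8+\gamma_i^2\omega_{i-1}\omega\big).$$
Now
$$\gamma_i^2\omega_{i-1}\omega\le\frac{N_i\omega^2}8+\frac{2\gamma_i^4\omega_{i-1}^2}{N_i}\le\frac{N_i\omega^2}8+\lambda\,\frac{N_{i-1}\omega_{i-1}^2}{16}.$$
By independence and the concavity of $x\mapsto x^\lambda$, we get $e^{2\Phi_i}\le\sqrt2\,e^{\lambda\Phi_{i-1}}$. Thus $\Phi_i\le\frac14+\frac\lambda2\Phi_{i-1}$, and by induction $\Phi_i\le\frac12+\lambda^iN_0$.

Finally take $i=r$, so that $d\mathsf P/d\mathsf Q=Z$. By Jensen's inequality and (8.4),
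$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\log\mathbb E_{\mathsf Q}Z^2=\log\mathbb Ee^{\gamma_r^2\omega_{r-1}\omega}\le\log\mathbb Ee^{\gamma_r^4\omega_{r-1}^2/(2N_r)}\le\lambda\Phi_{r-1}.$$
The bound on $\Phi_{r-1}$ completes the proof. ∎

We now embed such a path in a graphical model. Let $J$ be a symmetric tridiagonal matrix indexed by $0,\dots,j$, with eigenvalues in $[1/K,1]$. Take a node $a$ and disjoint sets $B_1,\dots,B_j$ of other nodes. Put $u_0=e_a$. For $i\ge1$, let $u_i$ have independent uniformly random entries $\pm|B_i|^{-1/2}$ on $B_i$, and zeros elsewhere.

The matrix $U=(u_0,\dots,u_j)$ has orthonormal columns. Define
$$\Sigma_U=K^{-1}I+U(J-K^{-1}I)U^\top,\qquad\Omega_U=\Sigma_U^{-1}=KI+U(J^{-1}-KI)U^\top.\tag{8.5}$$
Then $\Omega_U$ satisfies [A3], and
$$|(\Omega_U)_{al}|=|(J^{-1})_{0i}|\,|B_i|^{-1/2}\qquad(l\in B_i).\tag{8.6}$$

Let $\mathbb P$ be the law of $n$ observations from $N(0,\Sigma_U)$, averaged over $U$. Let $\mathbb Q$ be the corresponding law when $u_j$ and the last row and column of $J$ are deleted. Under $\mathbb Q$, the coordinates in $B_j$ are independent noise, and the remaining coordinates have the same law as under $\mathbb P$. In particular, $\mathbb Q$ does not depend on $B_j$.

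**Lemma 8.3.** *If $|B_i|\ge L$ for all $i$, and $\lambda=512K^2n/L\le1$, then*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le C(K,j)+n\lambda^{2j-1}.$$

*Proof.* The matrix $KJ-I$ is tridiagonal and positive semidefinite, so it equals $FF^\top$ with $F$ upper bidiagonal. For a positive definite matrix this is the Cholesky factorization in reversed order, and the general case follows by taking a limit. Every entry of $F$ has square at most $K$.

Let $g_0,\dots,g_j$ be independent standard Gaussian vectors in $\mathbb R^n$. After multiplication by $\sqrt K$, the $n\times p$ data matrix is standard Gaussian noise plus
$$\sum_{i=0}^{j-1}\big(F_{ii}\,g_i+F_{i,i+1}\,g_{i+1}\big)u_i^\top+F_{jj}\,g_ju_j^\top .$$
Under $\mathbb Q$ the last term is absent.

Regard $u_i$ as a vector in $\mathbb R^{B_i}$. For $1\le i<j$, the columns in $B_i$ can be written as $(Y_{2i-1}+Y_{2i}^\top)/\sqrt2$, where
$$Y_{2i-1}=\sqrt2F_{ii}\,g_iu_i^\top+W_{2i-1},\qquad Y_{2i}=\sqrt2F_{i,i+1}\,u_ig_{i+1}^\top+W_{2i},$$
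and the $W$'s are independent standard Gaussian matrices. The columns in $B_j$ are $Y_{2j-1}=F_{jj}g_ju_j^\top+W_{2j-1}$.

Condition on the norms $\|g_1\|,\dots,\|g_j\|$. We are then in the setting of Lemma 8.2, with $r=2j-1$, $N_0=n$ and
$$(v_0,\dots,v_r)=\big(g_1/\|g_1\|,\ u_1,\ g_2/\|g_2\|,\ u_2,\ \dots,\ g_j/\|g_j\|,\ u_j\big).$$
Column $a$ can be generated from $v_0$ and independent noise. So the data are a randomized function of $(v_0,Y_1,\dots,Y_r)$, and the function is the same under both laws.

If $\|g_i\|^2\le2n$ for all $i$, then $\gamma_i^2\le4Kn$ and $N_{i-1}N_i\ge nL$. Lemma 8.2 then bounds the conditional divergence by $1+n\lambda^{2j-1}$.

The complementary event has probability at most $je^{-cn}$. On it, convexity bounds the conditional divergence by $\gamma_r^2/2\le K\|g_j\|^2/2$. By Cauchy–Schwarz, this event contributes at most $Kn\sqrt{je^{-cn}}$ to the average, which is bounded in $n$. Joint convexity of the divergence completes the proof. ∎

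**Lemma 8.4.** *For each $j\ge1$, the matrix $J$ can be chosen so that $|(J^{-1})_{0j}|=E_{j-1}$ and all entries of $J^{-1}-KI$ are non-zero.*

*Proof.* Let $f(x)$ be $1/x$ minus its best approximation of degree at most $j-1$ on $[1/K,1]$. By (5.1) and the alternation theorem [1], $f$ takes the values $\pm E_{j-1}$ alternately at some points $t_0<\dots<t_j$ of this interval.

The numbers $c_i=\prod_{l\ne i}(t_i-t_l)^{-1}$ also alternate in sign. They satisfy $\sum_ic_ih(t_i)=0$ for every polynomial $h$ of degree less than $j$. Let $\nu$ be the probability measure with mass proportional to $|c_i|$ at $t_i$, and let $\pi_0=1,\pi_1,\dots,\pi_j$ be its orthonormal polynomials. In $L^2(\nu)$, the function $f$ has norm $E_{j-1}$ and is orthogonal to $\pi_0,\dots,\pi_{j-1}$. Hence $f=\pm E_{j-1}\pi_j$.

Let $J$ be the matrix of multiplication by $x$ in the basis $(\pi_i)$. It is tridiagonal with non-zero entries next to the diagonal, and its eigenvalues are the $t_i$. Also
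$$(J^{-1})_{0j}=\langle1/x,\pi_j\rangle_\nu=\langle f,\pi_j\rangle_\nu=\pm E_{j-1}.$$

Each off-diagonal cofactor of $J$ is, up to sign, a product of entries next to the diagonal and of principal minors. It is therefore non-zero. Finally, $J^{-1}\preceq KI$ and no coordinate vector is an eigenvector of $J$, so $(J^{-1})_{ii}<K$. ∎

**Proof of Theorem 6.2.** Since $d\ge\log p\ge\log C$, we may assume that $d$ is large. Put
$$L=\Big\lfloor\frac d{4j}\Big\rfloor,\qquad s=\Big\lfloor\frac{b-3}2\Big\rfloor\ge\frac b6,\qquad\ell=\Big\lfloor\frac d{2s}\Big\rfloor,\qquad M=\Big\lfloor\frac{p-d}{s\ell}\Big\rfloor\ge\frac p{2s\ell}.$$

Let $a=1$, and let $B_1,\dots,B_{j-1}$ be the next $j-1$ intervals of length $L$. Among the last $p-d$ nodes, fix $sM$ disjoint intervals of length $\ell$, and arrange them in $s$ groups of $M$. Choose one interval uniformly from each group, independently, and let $B_j$ be their union. Then $d/4\le|B_j|\le d/2$.

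Use the model (8.5) with $J$ from Lemma 8.4. Its graph is a clique on $\{a\}\cup B_1\cup\dots\cup B_j$, together with isolated nodes. Each neighborhood has at most $d$ elements and at most $2s+3\le b$ boundary edges. Thus [A1]–[A3] hold.

Let $T$ be the set returned for node $a$. We may assume that $|T|\le\Lambda d$ always. Put $\tau=1-\varepsilon^2/E_{j-1}^2>0$. By (8.6), the inequality $\mathrm{miss}_a(T)<\varepsilon$ implies the event
$$\mathcal E=\{|T\cap B_j|\ge\tau s\ell\}.$$

Extend $\mathbb P$ and $\mathbb Q$ to joint laws of $B_j$ and the data. Under $\mathbb Q$, the sets $T$ and $B_j$ are independent. Given $T$, the variable $|T\cap B_j|/\ell$ is then a sum of $s$ independent variables with values in $[0,1]$. Its mean is at most $\Lambda d/(\ell M)\le2\Lambda sd/p$. For $p/d$ large, Chernoff's bound gives
$$\mathbb Q(\mathcal E)\le\Big(\frac{2e\Lambda d}{\tau p}\Big)^{\tau s}\le(d/p)^{\tau s/2}.$$

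Since $b\log p\le d$, we have $n\le cd$. So Lemma 8.3 applies to every value of $B_j$ when $c$ is small. Applying the data processing inequality to the indicator of $\mathcal E$ gives
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le C'\,\frac{1+n^{2j}/d^{2j-1}}{b\log(p/d)},$$
where $C'=C'(K,j,\varepsilon)$. The right side is less than $1/2$ when $c$ is small and $C$ is large. The average success probability over the prior is therefore less than $1/2$, and the same holds for some model in its support. ∎

**Proof of Proposition 6.4.** Use (8.5) with $j=1$, $a=1$, $B_1=\{2,\dots,d+1\}$ and $J$ from Lemma 8.4. The graph is a fixed clique, and $u$ equals $u_1$ up to a fixed sign.

The eigenvalues of $J$ are $1/K$ and $1$, so $\mathrm{KL}(N(0,\Sigma_U)\|N(0,K^{-1}I))\le K/2$. The mutual information between $u$ and the data is therefore at most $nK/2$. If $\hat u$ were independent of $u$, we would have $\mathbb Ee^{t\langle\hat u,u\rangle}\le e^{t^2/(2d)}$. The Donsker–Varadhan inequality now gives
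$$t\,\mathbb E\langle\hat u,u\rangle\le nK/2+t^2/(2d).$$
Take $t=\sqrt{nKd}$. ∎

**Proof of Theorem 6.6.** By decreasing $c_K$ we may assume that $j\ge2$. As before, $d$ is large.

*Step 1: the tridiagonal matrix.* Let $J_m$ be the $m\times m$ tridiagonal matrix with diagonal entries $(1+1/K)/2$ and adjacent entries $h=(1-1/K)/4$. Its eigenvalues lie in $[1/K,1]$. The three-term recurrence gives $\det J_m=h^m\Delta_m$, where
$$\Delta_m=\frac{\rho^{-m-1}-\rho^{m+1}}{\rho^{-1}-\rho}\in\Big[1,\frac{\rho^{-m}}{1-\rho^2}\Big].$$
By the cofactor formula,
$$|(J_m^{-1})_{0i}|=\frac{\Delta_{m-1-i}}{h\Delta_m}\ge4(1-\rho^2)\rho^m\qquad(0\le i<m).\tag{8.7}$$
We use $J=J_{j+1}$. Deleting its last row and column gives $J_j$.

*Step 2: one group of nodes.* Let $L$ be the largest power of two with $8L\le d$. A group consists of the consecutive pieces $A_0,\{a\},A_1,G,B$. Each of the four intervals $A_0,A_1,G,B$ contains $L$ pairs of nodes. Declare the following intervals related:
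$$A_0\sim G,\qquad A_1\sim G,\qquad A_1\sim B,\qquad G\sim G,\qquad G\sim B,\qquad B\sim B.$$
Let $\Gamma$ be the symmetric $4\times4$ zero-one matrix of this relation. Let $H$ be Sylvester's symmetric orthogonal $L\times L$ matrix, whose entries are $\pm L^{-1/2}$.

Replace each pair of variables by their sum and their difference, both divided by $\sqrt2$. We specify the model as three independent parts.

- The $4L$ differences have precision matrix $\Omega^-=\frac{K+1}2I+\frac{K-1}8\,\Gamma\otimes H$.
- The sums in $A_0\cup A_1$ are independent, with precision $(K+1)/2$.
- The variable $X_a$ and the sums in $G\cup B$ follow (8.5). Here $B_1,\dots,B_{j-1}$ is a partition of the sums in $G$ into nearly equal parts, and $B_j$ consists of the sums in $B$.

This defines hypothesis 1. Under hypothesis 0 we delete $u_j$ and the last row and column of $J$. Since $\|\Gamma\|\le4$, [A3] holds in both cases.

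Let $\Omega^+$ be the precision matrix of $X_a$ and all the sums. Label the two nodes of pair $l$ by $(l,\sigma)$, with $\sigma=\pm1$. The entry of $\Omega$ at $(l,\sigma),(l',\sigma')$ is
$$\tfrac12\big(\Omega^+_{ll'}+\sigma\sigma'\Omega^-_{ll'}\big).$$
For distinct nodes in unrelated intervals, this entry is zero. For related intervals and $l\ne l'$, its absolute value is $(K-1)/(16\sqrt L)+O(1/L)$. For the two nodes of a pair in $G$ or $B$, it is $(K-1)/4+o(1)$.

By (8.6) and (8.7), the neighborhood of $a$ is $G$ under hypothesis 0 and $G\cup B$ under hypothesis 1. All its edges have weight at least $4(1-\rho^2)\rho^{j+1}/\sqrt d$ in absolute value. Hence [A4] holds for a suitable $c_K$.

Under hypothesis $i$, the node $a$ joins $A_i$ to form a region, and all regions have at least $2L>d/8$ nodes. Degrees are at most $8L\le d$. Every neighborhood is an interval with at most one node removed, so it has at most four boundary edges.

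*Step 3: many groups.* Place $M=\lfloor p/(4d)\rfloor$ independent groups along the chain, each with its own uniformly random hypothesis and its own $U$. Let the remaining nodes be independent standard normal variables, which form one more region. Then [A1]–[A5] hold, and the graph determines all $M$ hypotheses.

By Lemma 8.3, the divergence between the two laws of the data in one group is at most $C'(1+n^{2j}/d^{2j-1})$. This is at most $\frac12\log M$ when $c$ is small and $C$ is large.

The Bretagnolle–Huber inequality [17, Lemma 2.6] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So the Bayes error in each group is at least $1/(4\sqrt M)$. The posterior is a product over the groups. The probability of identifying all $M$ hypotheses is therefore at most
$$\Big(1-\frac1{4\sqrt M}\Big)^M\le e^{-\sqrt M/4},$$
which is less than $1/2$ for $C$ large. ∎
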